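# Achievable tracking errors for a class of time-varying bilevel convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a first-order method can follow a convex simple bilevel problem whose two objectives drift while the method runs. We determine the achievable pairs of suboptimality and infeasibility, in all problem parameters and up to logarithmic factors, for two models of drift. If the objectives change by at most $\delta$ per step, the best common error is of order $\delta^{2/3}$. If they change by $\delta$ per step on average, it is of order $\delta^{1/2}$, although a single-level problem can still be tracked within $\mathcal O(\delta^{2/3})$. In the second model, infeasibility $\epsilon_h$ forces suboptimality of order $\delta/\epsilon_h+\delta^2/\epsilon_h^3$, even if the upper-level objective is linear and static. We also show that, under the per-step bound, the regularized accelerated proximal method guarantees only order $\delta^{1/3}$, however it is tuned or restarted with a fixed regularization parameter. The lower bounds hold for randomized methods.

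## I. Introduction

We study the sequence of solution selection problems
$$
\min\ f_t(x),\quad\text{s.t.}\quad x\in X_t^*\triangleq\operatorname*{argmin}_{x\in\mathbb R^n}\{\bar h_t(x)\triangleq h_t(x)+\omega(x)\},\qquad t=1,\dots,T, \tag{1}
$$
where $f_t$ and $h_t$ are smooth and convex and $\omega$ is convex. A method makes one oracle call per time step, so it never sees the same problem twice.

For the static problem, Samadi, Burbano and Yousefian [1] introduced the regularized accelerated proximal method (R-APM), which applies FISTA [2] to $\bar h+\eta f$. Since R-APM does not solve the lower level first, they suggested that it is suited to slowly varying objectives, but did not analyze that setting. This raises our question: *which errors can be maintained under a given amount of drift, and does R-APM achieve them?* The difficulty is that the optimal value of (1) is discontinuous in $h_t$. An arbitrarily small change of the lower level can move it across the whole range of $f_t$.

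**Table I.** Achievable errors when the two levels drift by $\delta_f$ and $\delta_h$. Logarithms and other problem constants are omitted. The condition $\epsilon_h\gtrsim\delta_h^{2/3}$ is always necessary.

| Drift model | Methods | Smallest suboptimality at infeasibility $\epsilon_h$ | Best common error, $\delta_f=\delta_h=\delta$ |
|---|---|---|---|
| Bounded rate | All (Theorem 1) | $\delta_f^{2/3}+\delta_f\epsilon_h^{-1/2}+\delta_h^2\epsilon_h^{-2}$ | $\delta^{2/3}$ |
| Variation budget | All (Theorem 2) | $\delta_f^{2/3}+\delta_f\epsilon_h^{-1/2}+\delta_h\epsilon_h^{-1}+\delta_h^2\epsilon_h^{-3}$ | $\delta^{1/2}$ |
| Bounded rate | One fixed $\eta$ (Proposition 1) | at least $\delta_h^{2/3}\epsilon_h^{-1}$ | $\delta^{1/3}$ |

The static problem has been studied extensively. R-APM needs $\mathcal O(\epsilon^{-1})$ iterations in general and $\mathcal O(\epsilon^{-1/2})$ under weak sharpness [1]. Regularization under Hölderian error bounds is analyzed in [3], [4]. Bisection methods need $\tilde{\mathcal O}(\epsilon^{-1/2})$ iterations without an error bound [5], [6]. Zhang et al. [6] also show that $|f-f^*|$ cannot be controlled in general, so we use the customary one-sided suboptimality.

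For single-level problems, Besbes et al. [7] introduced variation budgets and analyzed restarted methods with noisy feedback. Madden et al. [8] obtained tracking bounds for restarted acceleration under strong convexity. Closest to our setting, Kamijima et al. [9] showed that without strong convexity the proximal gradient method has tracking error of exact order $\sqrt\delta$, and they developed an accelerated method for this case. We claim no novelty for accelerated single-level tracking. Work on online bilevel optimization, such as [10], [11], assumes a strongly convex lower level, so there is no solution set to select from. We know of no earlier tracking bounds for (1).

Our contributions are as follows.

(i) We characterize the achievable errors under a bounded drift rate, up to a doubly logarithmic factor. Drift in either level forces an error in the other, even if the other is static.

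(ii) Our main result is the characterization under a variation budget, where the bilevel problem is polynomially harder than the single-level one. The lower bound uses frequent cheap perturbations to disguise rare changes of $X_t^*$. The upper bound mixes concurrent R-APM runs by means of certificates that use only recent gradients.

(iii) We determine the tracking exponent of R-APM itself.

Section II sets up the model and Section III gives the algorithms. Section IV states the results and proves the upper bounds. Section V proves the lower bounds, and Section VI concludes.

## II. Mathematical preliminaries

### A. Notation

The norm is Euclidean, $[a]_+=\max\{a,0\}$, and $\operatorname{prox}_g[x]=\operatorname{argmin}_u\{g(u)+\frac12\|u-x\|^2\}$. We write $X=\operatorname{dom}\omega$. The optimal values of the two levels are $f_t^*$ and $\bar h_t^*$. The drifts are
$$
v_t^f=\sup_X|f_{t+1}-f_t|,\qquad v_t^h=\sup_X|h_{t+1}-h_t|.
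$$
For $\eta\ge0$, let
$$
F_t^\eta=\bar h_t+\eta f_t,\qquad \operatorname{gap}_t^\eta(x)=F_t^\eta(x)-\min F_t^\eta,\qquad V^\eta(a,b)=\sum_{i=a}^{b-1}(v_i^h+\eta v_i^f).
$$
For $x,x'\in X$, both $F_t^\eta(x)-F_t^\eta(x')$ and $\operatorname{gap}_t^\eta(x)$ change by at most $2V^\eta(a,b)$ between times $a$ and $b$.

### B. The tracking problem

**Assumption 1.**

(i) The function $\omega$ is proper, closed and convex, and $X$ has diameter at most $D$.

(ii) The functions $f_t,h_t:\mathbb R^n\to\mathbb R$ are convex, and are $L_f$-smooth and $L_h$-smooth, respectively.

(iii) We have $f_t(x)-f_t(x')\le\Delta$ for all $x,x'\in X$.

We consider two models of drift.

- **(R) Bounded rate:** $v_t^f\le\delta_f$ and $v_t^h\le\delta_h$ for all $t<T$.
- **(B) Variation budget:** $\sum_{t<T}v_t^f\le\delta_fT$ and $\sum_{t<T}v_t^h\le\delta_hT$.

A *method* knows $\omega$, $T$ and the constants, and it may be randomized. At time $t$ it chooses a decision $x_t\in X$ and a query $y_t$ within distance $D$ of $X$. It then receives the values and gradients of $f_t$ and $h_t$ at $y_t$. Its suboptimality and infeasibility are
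$$
e_t^f=[f_t(x_t)-f_t^*]_+,\qquad e_t^h=\bar h_t(x_t)-\bar h_t^*.
$$
Given a burn-in time $T_0$, we write $\operatorname{avg}(a_t)=\frac1T\sum_{t=T_0+1}^Ta_t$.

**Definition 1.** A pair $(\epsilon_f,\epsilon_h)$ is *achievable* if there are $T_0,T_1$, independent of $n$ and $\omega$, such that for every $T\ge T_1$ some method guarantees
$$
\mathbb E\operatorname{avg}(e_t^f)\le\epsilon_f,\qquad \mathbb E\operatorname{avg}(e_t^h)\le\epsilon_h
$$
on all instances of the model. The pair is *uniformly achievable* if the method guarantees $\mathbb Ee_t^f\le\epsilon_f$ and $\mathbb Ee_t^h\le\epsilon_h$ at every $t>T_0$.

Fix $0<\epsilon_f\le\Delta$ and $\epsilon_h>0$, and set
$$
\Lambda=D^2\Big(\frac{L_f}{\epsilon_f}+\frac{L_h}{\epsilon_h}\Big),\quad \rho=\frac{\delta_f}{\epsilon_f}+\frac{\delta_h}{\epsilon_h},\quad m=4+\Big\lceil\log_2\frac{\Delta}{\epsilon_f}\Big\rceil,\quad q=2+\lceil\log_2m\rceil .
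$$
Achievability is governed by the two numbers
$$
\Theta=\rho(1+\Lambda\rho),\qquad \Gamma=\frac{\Delta}{\epsilon_f}\cdot\frac{\delta_h}{\epsilon_h}\Big(1+\frac{L_hD^2\delta_h}{\epsilon_h^2}\Big).
$$

**Remark 1 (Weak sharpness).** We do not assume weak sharpness, because the familiar stability of sharp minima would freeze the solution set. Suppose that $\bar h_t-\bar h_t^*\ge\alpha\operatorname{dist}(\cdot,X_t^*)$ for all $t$, and that $h_{t+1}-h_t$ is $\alpha'$-Lipschitz on $X$ with $\alpha'<\alpha$. If $x\in X_{t+1}^*$ and $x'$ is its projection onto $X_t^*$, then
$$
\alpha\|x-x'\|\le\bar h_t(x)-\bar h_t(x')\le\alpha'\|x-x'\|.
$$
Thus $x=x'$, and by symmetry $X_{t+1}^*=X_t^*$.

## III. The algorithms

The building block is R-APM run on whichever functions are current. It also returns a residual $r$, a certificate of the kind used in accelerated inexact proximal methods [12].

> **Algorithm 1: $\mathrm{Block}(\eta,K,w_0)$, with $w_0\in X$.**
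>
> Set $L=L_h+\eta L_f$, $z_0=w_0$ and $\tau_0=0$. For $k=1,\dots,K$, at times $t_1<\dots<t_K$:
>
> 1. Set $\tau_k=\frac12\big(1+\sqrt{1+4\tau_{k-1}^2}\big)$ and query $y=w_{k-1}+(z_{k-1}-w_{k-1})/\tau_k$.
> 2. Set $w_k=\operatorname{prox}_{\omega/L}\big[y-(\nabla h_{t_k}(y)+\eta\nabla f_{t_k}(y))/L\big]$.
> 3. Set $z_k=w_{k-1}+\tau_k(w_k-w_{k-1})$.
>
> Return $p=w_K$ and $r=LD\|z_K-w_0\|/\tau_K^2$.

The queries are admissible, since $\|y-w_{k-1}\|\le D$.

**Lemma 1.** Let $A=LD^2/\tau_K^2$. Then $A\le4LD^2/K^2$, and the following hold.

(i) For $t\ge t_K$, $\ \operatorname{gap}_t^\eta(p)\le\min\{r,A/2\}+2V^\eta(t_1,t)$.

(ii) For $t_0\le t_1$, $\ r^2/(2A)\le\operatorname{gap}_{t_0}^\eta(w_0)-\operatorname{gap}_{t_K}^\eta(p)+4V^\eta(t_0,t_K)$.

*Proof.* The bound on $A$ follows from $\tau_k\ge\tau_{k-1}+\frac12$. We drop the superscript $\eta$. The proximal gradient inequality [1, Lemma 2] states that for all $w$,
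$$
F_{t_k}(w_k)\le F_{t_k}(w)+\tfrac L2\big(\|y-w\|^2-\|w_k-w\|^2\big).
$$
Fix $x\in X$ and take $w=(1-1/\tau_k)w_{k-1}+x/\tau_k$. Then $y-w=(z_{k-1}-x)/\tau_k$ and $w_k-w=(z_k-x)/\tau_k$. Put $d_k=F_{t_k}(w_k)-F_{t_k}(x)$. Convexity and the identity $\tau_k^2-\tau_k=\tau_{k-1}^2$ give
$$
\tau_k^2d_k\le\tau_{k-1}^2\big(d_{k-1}+2V(t_{k-1},t_k)\big)+\tfrac L2\big(\|z_{k-1}-x\|^2-\|z_k-x\|^2\big),
$$
where the first term on the right is absent for $k=1$. We sum over $k$, divide by $\tau_K^2$, and pass to a time $t\ge t_K$. This yields
$$
F_t(p)-F_t(x)\le\frac{A}{2D^2}\big(\|w_0-x\|^2-\|z_K-x\|^2\big)+2V(t_1,t). \tag{2}
$$
The bracket is at most $D^2$. It also equals $2\langle z_K-w_0,x-w_0\rangle-\|z_K-w_0\|^2$, which is at most $2D\|z_K-w_0\|$. This proves (i).

Taking $x=w_0$ and $t=t_K$ in (2) gives
$$
r^2/(2A)\le\operatorname{gap}_{t_K}(w_0)-\operatorname{gap}_{t_K}(p)+2V(t_1,t_K).
$$
Moving the first gap to time $t_0$ proves (ii). ∎

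We use the weights $\eta_j=2^{1-j}\epsilon_h/\epsilon_f$ for $j=1,\dots,m$, and write $L_j=L_h+\eta_jL_f$ and $\delta_j=\delta_h+\eta_j\delta_f$. Then
$$
\frac{\epsilon_h}{16\Delta}<\eta_m\le\frac{\epsilon_h}{8\Delta},\qquad L_jD^2\le\epsilon_h\Lambda,\qquad\delta_j\le\epsilon_h\rho. \tag{3}
$$
We interpolate between the outputs for two neighboring weights. This is a classical device in Lagrangian relaxation; see, e.g., [13].

**Mixing rule.** The inputs are a number $R\ge0$, points $p_j\in X$, and estimates $a_j$ of $\bar h_t(p_j)-\bar h_t(p_m)$, with $a_m=0$. Let $\zeta=\epsilon_h/2+2R$. If $a_1\le\zeta$, return $p_1$. Otherwise, take any $j$ with $a_j>\zeta\ge a_{j+1}$ and return $\theta p_j+(1-\theta)p_{j+1}$, where $\theta a_j+(1-\theta)a_{j+1}=\zeta$.

**Lemma 2.** Fix $t$ and numbers $0\le\nu\le\min_j\sigma_j$. Suppose that
$$
\operatorname{gap}_t^{\eta_j}(p_j)\le R+\sigma_j,\qquad |a_j-\bar h_t(p_j)+\bar h_t(p_m)|\le\nu
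$$
for the indices $1$, $m$ and those selected by the rule. If $x_t$ is the output of the rule, then
$$
e_t^h\le\tfrac58\epsilon_h+3R+2\sigma_m,\qquad e_t^f\le\max\Big\{\frac{R+\sigma_1}{\eta_1},\ \max_j\frac{[3\sigma_j-\epsilon_h/2]_+}{\eta_j}\Big\}.
$$

*Proof.* Let $H_j=\bar h_t(p_j)-\bar h_t^*\ge0$. Comparing $p_j$ with a solution of (1) gives
$$
H_j+\eta_j(f_t(p_j)-f_t^*)\le R+\sigma_j. \tag{4}
$$
By (3), $H_m\le R+\sigma_m+\epsilon_h/8$. By convexity, $e_t^h\le\zeta+\nu+H_m$. These give the first bound.

If $x_t=p_1$, the second bound follows from (4). Otherwise, let $\sigma=\max\{\sigma_j,\sigma_{j+1}\}$. Since $\eta_j=2\eta_{j+1}$ and $H_i\ge\max\{0,a_i-\nu\}$, inequality (4) gives, for both $i=j$ and $i=j+1$,
$$
\eta_j(f_t(p_i)-f_t^*)\le2R+2\sigma-H_i\le2R+3\sigma-a_i .
$$
Averaging with weights $\theta$ and $1-\theta$ yields $\eta_j(f_t(x_t)-f_t^*)\le3\sigma-\epsilon_h/2$. Since $\eta_{j+1}\le\eta_j$, the claim follows. ∎

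In both schedules below, $a_j$ is the difference of the latest measured values of $\bar h$ at $p_j$ and $p_m$. Initial points and initial decisions are arbitrary points of $X$.

> **Algorithm 2 (bounded rate).**
>
> Set $K=\lceil6\sqrt\Lambda\rceil$ and $R=\epsilon_h/16$. To *evaluate* $j$, run $\mathrm{Block}(\eta_j,K,\cdot)$ on $K$ consecutive steps and then query its output $p_j$. Repeat the following cycle, padded to $W=q(K+1)$ steps.
>
> 1. Evaluate $m$ and $1$.
> 2. If $a_1>\zeta$, bisect $\{1,\dots,m\}$ until the endpoints are adjacent, keeping $a>\zeta$ at the left endpoint and $a\le\zeta$ at the right one. This takes at most $\lceil\log_2m\rceil$ evaluations.
> 3. Use the output of the mixing rule as the decision throughout the next cycle.

Under a budget, old gradients can become misleading abruptly. The second schedule therefore uses shorter blocks and relies on the residuals.

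> **Algorithm 3 (variation budget).**
>
> Set $K_j=1+\lfloor2^{15}m^2L_jD^2\delta_j/\epsilon_h^2\rfloor$ and $r_j=0$. Repeat the following round of $2m$ steps.
>
> 1. For each $j$, perform one iteration of $\mathrm{Block}(\eta_j,K_j,\cdot)$. When a block ends, store its output as $(p_j,r_j)$ and start the next block of run $j$ at $p_j$.
> 2. Query $p_1,\dots,p_m$.
> 3. Apply the mixing rule with $R=\max_jr_j$, and use its output as the decision throughout the next round.

## IV. Main results

Below, $C_0,C_1,C_2$ are sufficiently large absolute constants and $c>0$ is a small one. The lower bounds in the two theorems concern the regime
$$
C_0\epsilon_f\le L_fD^2\le\Delta,\qquad C_0\epsilon_h\le L_hD^2. \tag{5}
$$

**Theorem 1.** Consider model (R) under Assumption 1.

(i) [Upper bound] If $\Theta\le2^{-18}q^{-2}$, then Algorithm 2 achieves $(\epsilon_f,\epsilon_h)$ uniformly.

(ii) [Lower bound] If (5) holds and $\Theta\ge C_1$, then $(\epsilon_f,\epsilon_h)$ is not achievable.

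*Proof of (i).* Take $T_0=W$. For $t>T_0$, the decision $x_t$ is built from blocks and measurements that are at most $2W$ steps old. By (3), every block has $A/2\le2\epsilon_h\Lambda/K^2\le R$. By Lemma 1(i), Lemma 2 therefore applies with $\nu=\sigma_j=4W\rho\epsilon_h$.

Since $\Theta\le1$, both $\rho$ and $\rho\sqrt\Lambda$ are at most $\sqrt\Theta$. Hence
$$
W\rho\le q(6\sqrt\Lambda+2)\rho\le8q\sqrt\Theta\le1/64,
$$
so $\sigma_j\le\epsilon_h/16$. Lemma 2 gives $e_t^h\le\frac{15}{16}\epsilon_h$ and $e_t^f\le\epsilon_f/8$. ∎

**Theorem 2.** Consider model (B) under Assumption 1.

(i) [Upper bound] If $\Theta+\Gamma\le2^{-26}m^{-4}$, then Algorithm 3 achieves $(\epsilon_f,\epsilon_h)$.

(ii) [Lower bound] If (5) holds and $\Theta+\Gamma\ge C_2$, then $(\epsilon_f,\epsilon_h)$ is not achievable.

*Proof of (i).* Take $T_0=4m\max_jK_j$. For $t>T_0$, let $r_j(t)$ and $R(t)$ be the residuals used to form $x_t$. The relevant block of run $j$ is not its first, and it began fewer than $4mK_j$ steps before $t$. By Lemma 1(i), Lemma 2 applies with
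$$
\sigma_j(t)=2V^{\eta_j}(t-4mK_j,t),\qquad \nu(t)=2V^0(t-4m,t).
$$

*The residuals.* Fix $j$, and let $A_j\le4L_jD^2/K_j^2$ be the constant in Lemma 1. Apply Lemma 1(ii) to every completed block after the first, taking $t_0$ to be the last time of the preceding block. The gaps telescope, and Lemma 1(i) bounds the gap after the first block. The squared residuals of these blocks thus sum to at most $A_j^2+8A_j\delta_jT$.

Each residual is used for at most $2mK_j$ steps, so
$$
\operatorname{avg}(r_j(t)^2)\le\frac{2mK_jA_j^2}{T}+\frac{64mL_jD^2\delta_j}{K_j}.
$$
The second term is at most $\epsilon_h^2/(512m)$ by the choice of $K_j$. The same holds for the first term when $T\ge T_1\triangleq\max_j2^{10}m^2K_jA_j^2/\epsilon_h^2$. Since $R(t)^2\le\sum_jr_j(t)^2$, the Cauchy–Schwarz inequality gives
$$
\operatorname{avg}(R(t))\le\epsilon_h/16. \tag{6}
$$

*The drift terms.* Each increment lies in at most $4mK_j$ windows, so $\operatorname{avg}(\sigma_j(t))\le8mK_j\delta_j$. Therefore
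$$
\frac{\operatorname{avg}(\sigma_j(t))}{\eta_j}\le2^{18}m^3\Big(\frac{\delta_j}{\eta_j}+\frac{L_jD^2\delta_j^2}{\eta_j\epsilon_h^2}\Big).
$$
By (3), $\delta_j/\eta_j\le\epsilon_f\rho+16\Delta\delta_h/\epsilon_h$. Using also $\eta_j\le\epsilon_h/\epsilon_f$, we obtain
$$
\frac{L_jD^2\delta_j^2}{\eta_j\epsilon_h^2}\le L_fD^2\rho^2+\frac{2L_hD^2}{\epsilon_h^2}\Big(\eta_j\delta_f^2+\frac{\delta_h^2}{\eta_j}\Big)\le2\epsilon_f\Lambda\rho^2+\frac{32\Delta L_hD^2\delta_h^2}{\epsilon_h^3}.
$$
The two bounds sum to at most $32\epsilon_f(\Theta+\Gamma)$. Hence
$$
\operatorname{avg}(\sigma_j(t))/\eta_j\le\epsilon_f/(8m). \tag{7}
$$
In particular, $\operatorname{avg}(\sigma_m(t))\le\epsilon_h/32$. Lemma 2, (6) and (7) now give $\operatorname{avg}(e_t^h)\le\frac78\epsilon_h$ and
$$
\operatorname{avg}(e_t^f)\le\frac{\operatorname{avg}(R(t))}{\eta_1}+3\sum_j\frac{\operatorname{avg}(\sigma_j(t))}{\eta_j}\le\frac7{16}\epsilon_f.\qquad∎
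$$

**Remark 2 (Separation from single-level tracking).** Expanding $\Theta$ and $\Gamma$ gives the first two rows of Table I. For a single $L$-smooth level, restarting Algorithm 1 every $K$ steps gives average gap at most $2LD^2/K^2+4K\delta$ in either model, by Lemma 1(i). This is $\mathcal O(\delta^{2/3})$ for $K\asymp\delta^{-1/3}$. For the bilevel problem in model (B), insisting on $\epsilon_h\asymp\delta_h^{2/3}$ forces a suboptimality that stays bounded away from zero as $\delta_h\to0$.

The next result covers R-APM with any stepsizes, momentum and restart schedule.

**Proposition 1.** Let $0<\delta_h\le L_hD^2$ and $\epsilon_f<\Delta/64$. Suppose that a method sees only the values and gradients of $h_t+\eta f_t$, for one fixed $\eta>0$, and achieves $(\epsilon_f,\epsilon_h)$ uniformly in model (R). Then, even if $\delta_f=0$,
$$
\epsilon_f\epsilon_h\ge c\,\Delta\,(L_hD^2\delta_h^2)^{1/3}.
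$$

**Remark 3 (The exponent of R-APM).** For $\delta_f=\delta_h=\delta$, restarted R-APM with $\eta=\delta^{1/3}$ and $K\asymp\delta^{-1/3}$ keeps the gap of $F_t^\eta$ at $\mathcal O(\delta^{2/3})$. As in (4), both errors are then $\mathcal O(\delta^{1/3})$. This matches Proposition 1.

## V. Worst-case instances

We use Nemirovski's chain with local smoothing [14], [15] and the random rotation argument of [16]. After rescaling $x$, we may assume $D=4$. Let $\omega$ be the indicator of the ball of radius $2$ about the origin. All queries then have norm at most $6$. Fix a unit vector $u_\star$ and put $s(x)=\langle u_\star,x\rangle$.

### A. Smoothed chains

Given $L,G>0$, put $r_0=2G/L$ and $\gamma=8G^2/L$, so that $Gr_0=\gamma/4$. Let $\mathbb B(x)$ be the closed ball of radius $r_0$ about $x$. For a convex $2G$-Lipschitz function $g$, let
$$
\tilde g(x)=\min_y\{g(y)+\tfrac L2\|x-y\|^2\}
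$$
be its Moreau envelope. We use the following standard facts.

- The envelope is convex and $L$-smooth, and $g-\gamma/4\le\tilde g\le g$.
- The minimum is attained in $\mathbb B(x)$. Thus $\tilde g(x)$ and $\nabla\tilde g(x)$ depend only on the restriction of $g$ to $\mathbb B(x)$.
- The map $g\mapsto\tilde g$ is monotone and commutes with adding constants.
- If several functions depend on mutually orthogonal subspaces, the sum of their envelopes is $L$-smooth.

Divide time into epochs of $N$ steps, with $T$ a multiple of $N$. Write $t=(b,k)$ for step $k$ of epoch $b$. Draw a uniformly random orthonormal family $\{u_{b,i}:1\le b\le T/N,\ 0\le i\le N\}$ orthogonal to $u_\star$, and define
$$
\phi_b(x)=\max_{1\le i\le N}\{G\langle u_{b,i},x\rangle-i\gamma\}.
$$

At time $(b,k)$, call $u_{b',i}$ *fresh* if $b'>b$, or if $b'=b$ and $i\ge k$. Call a point $y$ *blind* if $|\langle u,y\rangle|\le r_0$ for every fresh $u$. For a blind $y$, we have $G|\langle u,\cdot\rangle|\le\gamma/2$ on $\mathbb B(y)$ for every fresh $u$. Hence, on $\mathbb B(y)$,
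$$
\phi_{b'}\le-\frac\gamma2\quad(b'>b),\qquad \phi_b=\max_{1\le i\le k}\{G\langle u_{b,i},\cdot\rangle-i\gamma\}\ge-2N\gamma. \tag{8}
$$

**Lemma 3.** Consider an instance built from these directions and, possibly, independent coins. Suppose that the answer to a blind query at time $(b,k)$ is a fixed function of the query, of $u_{b,k}$, and of the directions that are not fresh. Let the *reference run* of a method be the run in which these functions answer all queries.

Then the reference run is independent of the coins. Moreover, with probability tending to one as $n\to\infty$, it coincides with the true run and all its decisions are blind.

*Proof.* In the reference run, $x_t$ and $y_t$ depend only on the method's randomness and on directions that are not fresh. Conditionally on these, each fresh $u$ is uniform on the unit sphere of a subspace of dimension at least $n-1-2T$. By Chebyshev's inequality,
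$$
\mathbb P(|\langle u,y_t\rangle|>r_0)\le\frac{36}{r_0^2(n-1-2T)},
$$
and the same holds for $x_t$. Take a union bound over at most $4T^2$ such events. If none occurs, the two runs agree by induction on $t$. ∎

### B. Bounded rate

Let $\lambda,\mu>0$, and let $N$ be a positive multiple of $4$ with $N^2\le L/(64\lambda)$. Set $G=\lambda\sqrt N$, so that $N\gamma\le\lambda/8$. With $s_b(x)=\langle u_{b,0},x\rangle$, define
$$
g_b=\max\{0,\phi_b+\lambda s_b\},\qquad P=\sum_b\tilde g_b,\qquad Q_{(b,k)}=\mu\chi_k(1-s_b)^2,
$$
where $\chi_k=\min\{1,4k/N,4(N-k)/N\}$.

The function $P$ is static, nonnegative and $L$-smooth. The function $Q_t$ is nonnegative and $2\mu$-smooth, and it changes by at most $36\mu/N$ per step on $X$. During epoch $b$, both vanish at
$$
x_b^\circ=u_{b,0}-N^{-1/2}\sum_{i=1}^Nu_{b,i}\in X.
$$
By (8) and $\lambda\le G$, each $g_{b'}$ with $b'>b$ vanishes on $\mathbb B(y)$ when $y$ is blind. Together with the second part of (8), this shows that Lemma 3 applies.

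Since $N\gamma+\gamma/4\le3\lambda/16$, we have, for all $x$ and $1\le i\le N$,
$$
P(x)\ge G\langle u_{b,i},x\rangle+\lambda s_b(x)-3\lambda/16. \tag{9}
$$
For a blind $x_t$, taking $i=N$ gives $P(x_t)\ge\lambda(s_b(x_t)-\frac14)$. According to whether $s_b(x_t)\ge\frac12$ or not,
$$
P(x_t)\ge\lambda/4\quad\text{or}\quad Q_t(x_t)\ge\mu\chi_k/4. \tag{10}
$$

*Proof of Theorem 1(ii).* Start from $f_t=h_t=0$. Add $P$ to the level with the larger ratio of smoothness to tolerance, and denote its constants by $L_P,\epsilon_P$. Add $Q_t$ to the level with the larger ratio of drift to tolerance, and denote its constants by $L_Q,\delta_Q,\epsilon_Q$. These two levels may coincide.

Take $L=L_P/2$, $\lambda=64\epsilon_P$ and $\mu=64\epsilon_Q$. We need a multiple $N$ of $4$ with
$$
36\mu/\delta_Q\le N\le\sqrt{L/(64\lambda)}. \tag{11}
$$
The left side is at most $4608/\rho$, and the right side is at least $\sqrt\Lambda/512$. We have $\Lambda\ge2C_0$ and $\Lambda\rho^2\ge\Theta/2\ge C_1/2$. So such an $N$ exists when $C_0$ and $C_1$ are large.

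The drift bounds follow from (11). The smoothness bounds hold because (5) gives $2\mu\le L_Q/2$. Both levels are nonnegative and vanish at $x_b^\circ$. Hence $f_t^*=\bar h_t^*=0$, and $0\le f_t\le L_fD^2/2\le\Delta$ on $X$. The instance is therefore admissible.

By (10), a blind decision has $e_t^f/\epsilon_f+e_t^h/\epsilon_h\ge16$ whenever $\chi_k=1$, which holds for at least half of the steps. Take $T>\max\{4T_0,T_1\}$, and take $n$ so large that the event in Lemma 3 has probability at least $1/2$. Then
$$
\mathbb E\operatorname{avg}(e_t^f/\epsilon_f+e_t^h/\epsilon_h)\ge8(1/2-T_0/T)>2,
$$
which contradicts achievability. ∎

*Proof of Proposition 1.* The two static instances $f=\pm\Delta s/4$, $h=-\eta f$ look identical to the method. At every point of $X$, their infeasibilities sum to $\eta\Delta$. Hence $\epsilon_h\ge\eta\Delta/2$.

Next, take $L=L_h/2$ and $\lambda=\mu=c_0(L_hD^2\delta_h^2)^{1/3}$. Put $\xi=(L_hD^2/\delta_h)^{1/3}\ge1$. With $\delta_Q=\delta_h$, the two sides of (11) are $36c_0\xi$ and $\xi/\sqrt{2048c_0}$. For a small absolute constant $c_0$, a suitable $N$ exists and $2\mu\le L_h/2$.

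Fix a time $t^*=(b,N/2)>T_0$, and set
$$
d=N^{-1/2}\sum_{i>N/2}u_{b,i},\qquad \beta=\min\Big\{\frac\Delta4,\frac{\lambda}{64\eta}\Big\},\qquad f=\beta\langle d,\cdot\rangle,\qquad h_t=P+Q_t-\eta f.
$$
This instance is admissible. The method sees only $P+Q_t$, so Lemma 3 applies.

Let $x^*\in X_{t^*}^*$. Comparison with $x_b^\circ$ gives $P(x^*)+Q_{t^*}(x^*)\le4\eta\beta\le\lambda/16$. Thus $s_b(x^*)\ge3/4$, and (9) gives $G\langle u_{b,i},x^*\rangle\le-\lambda/2$ for all $i\ge1$. Hence $\langle d,x^*\rangle\le-1/4$.

On the other hand, a blind decision has $\langle d,x_{t^*}\rangle\ge-r_0\sqrt N/2=-\lambda N/L\ge-1/8$. For large $n$, this gives $\epsilon_f\ge\beta/16$. Since $\epsilon_f<\Delta/64$, it follows that $\epsilon_f\ge\lambda/(1024\eta)$. Multiplying by $\epsilon_h\ge\eta\Delta/2$ completes the proof. ∎

### C. Variation budget

A change of order $\epsilon_h$ in the lower level can reduce $f_t^*$ by order $\Delta$. The budget permits one such change every $\epsilon_h/\delta_h$ steps, up to constants. We spend half of the budget on decoys, which conceal each real change for order $L_hD^2\delta_h/\epsilon_h^2$ steps.

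*Proof of Theorem 2(ii).* Every instance of (R) is an instance of (B). By Theorem 1(ii), we may assume $\Theta<C_1$, and hence $\Gamma\ge C_2-C_1$. Put
$$
M=\max\{256,C_1\},\quad\kappa=M\epsilon_h,\quad L=\frac{L_h}2,\quad N_0=\Big\lfloor\frac{L\delta_h}{(160\kappa)^2}\Big\rfloor,\quad N=\max\{1,N_0\}.
$$
For large $C_0$, (5) gives $2\kappa\le L$. Let $f_t=-\Delta s/4$ at all times. Declare each epoch independently to be *real* with probability
$$
\pi=\min\{1/2,\ N\delta_h/(160\kappa)\},
$$
and a *decoy* otherwise. We construct convex $L_h$-smooth functions $h_t$ with four properties.

- **(a)** In a decoy epoch, $\bar h_t-\bar h_t^*\ge\kappa(s^2-\frac18)$.
- **(b)** In a real epoch, $s=1$ on $X_t^*$, so $f_t^*=-\Delta/4$.
- **(c)** If $S$ is the number of real epochs, then $\sum_tv_t^h\le\delta_hT/2+40\kappa S$.
- **(d)** In the reference run, each decision is independent of the type of its epoch.

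*Case $N_0=0$.* Take $h_t=\kappa s^2$ in a decoy epoch and $h_t=\kappa(s^2-2s)$ in a real one. Properties (a)–(c) are immediate. Here we take the true run as the reference run. Property (d) holds because an epoch is a single step and the decision precedes the answer.

*Case $N_0\ge1$.* Set $G=20\kappa\sqrt N$. Then $\gamma=3200\kappa^2N/L\le\delta_h/8$. Since $L\delta_h^2/\epsilon_h^3\le\Theta\le M$, we also have
$$
N\gamma\le\frac{L\delta_h^2}{8(160\kappa)^2}\le\frac\kappa{16},\qquad r_0=\frac{\gamma}{4G}\le1.
$$
Define $h_t=\kappa s^2+\sum_b\tilde g_{b,t}$, where $g_{b,t}=\max\{\phi_b,\ell_{b,t}\}$ and
$$
\ell_{b,t}=\begin{cases}0,& t\text{ is outside epoch }b,\\ -2N\gamma,& t\text{ is in epoch }b\text{, which is a decoy},\\ -2N\gamma-2\kappa(s+7),& t\text{ is in epoch }b\text{, which is real}.\end{cases}
$$
At each time, the functions $g_{b,t}$ are $2G$-Lipschitz and depend on mutually orthogonal subspaces. Thus $h_t$ is smooth with constant $L+2\kappa\le L_h$.

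For (a), note that $h_t\ge\kappa s^2-2N\gamma\ge\kappa(s^2-\frac18)$ and $h_t(0)\le0$.

For (b), the envelope of an affine function differs from it by a constant. Hence, in a real epoch $b$,
$$
h_t\ge\kappa s^2+\tilde\ell_{b,t}=\kappa(s-1)^2+\text{const}. \tag{12}
$$
Let $x^\circ=u_\star-N^{-1/2}\sum_{i=1}^Nu_{b,i}\in X$. On $\mathbb B(x^\circ)$ we have $\phi_b\le-20\kappa\le\ell_{b,t}$. The envelopes for all other epochs vanish at $x^\circ$. So equality holds in (12) at $x^\circ$, where $s=1$. This proves (b).

For (c), each $\ell_{b,t}$ is switched on and off at most once. Within distance $1$ of $X$, its absolute value is at most $2N\gamma$ for a decoy and $2N\gamma+20\kappa$ for a real epoch. The total variation is therefore at most $4\gamma T+40\kappa S\le\delta_hT/2+40\kappa S$.

For (d), let $y$ be a blind query at time $(b,k)$. On $\mathbb B(y)$ we have $s\ge-7$. By (8), $\ell_{b,t}\le-2N\gamma\le\phi_b$ there, whatever the type of the epoch. On this ball, then, $g_{b,t}$ equals the chain truncated at $k$. The functions for later epochs vanish on the ball, and those for earlier epochs equal $\max\{\phi_{b'},0\}$. The answer involves no coin, and Lemma 3 applies.

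*Conclusion in both cases.* Along the reference run, define
$$
Z_t=32\cdot\mathbf 1\{\text{decoy},\ s(x_t)\ge\tfrac12\}+\frac{\Delta}{8\epsilon_f}\cdot\mathbf 1\{\text{real},\ s(x_t)<\tfrac12\}.
$$
If the two runs coincide, (a) and (b) give $Z_t\le e_t^f/\epsilon_f+e_t^h/\epsilon_h$. By (d),
$$
\mathbb EZ_t\ge\min\{16,\ \pi\Delta/(8\epsilon_f)\}.
$$
Since $M$ is an absolute constant, $N$ is at least an absolute multiple of $1+L_hD^2\delta_h/\epsilon_h^2$. Together with (5), this gives $\pi\Delta/\epsilon_f\ge\min\{C_0/2,c\Gamma\}$. Hence $\mathbb EZ_t\ge16$ when $C_0$ and $C_2$ are large.

We have $\mathbb ES\le\delta_hT/(160\kappa)$. By (c) and the law of large numbers, the instance satisfies (B) with probability tending to one as $T\to\infty$. Let $\mathcal E$ be the event that it does so and that the two runs coincide. The variables $Z_t$ are bounded independently of $T$ and $n$. Taking first $T$ and then $n$ large, we obtain $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{avg}(Z_t)]>2$. Achievability would bound this expectation by $2$, a contradiction. ∎

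## VI. Conclusions and future work

We characterized the errors with which a drifting simple bilevel problem can be tracked. A bounded drift rate allows the single-level exponent $2/3$ at both levels, whereas a fixed regularization parameter allows only $1/3$. Under a variation budget the best exponent is $1/2$, and the trade-off between the levels is governed by how long a change of the solution set can be concealed.

The thresholds in Theorems 1 and 2 leave gaps of order $q^2$ and $m^4$, respectively. The lower bounds require high dimension, and Algorithm 3 requires the budgets as input. Closing the gaps, treating fixed dimension, and adapting to unknown budgets remain open.
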